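\documentclass[11pt]{article}
\usepackage[margin=1.09in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\floor}[1]{\lfloor#1\rfloor}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Abar}{\overline{A}}
\newcommand{\bbar}{\overline{b}}
\newcommand{\Hbar}{\overline{H}{}^{(L)}}
\newcommand{\Gbar}{\overline{G}{}^{(L)}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{defn}{Definition}
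\newtheorem{ass}{Assumption}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}

\title{A Short Proof of the Diffusion Limit\\ for Deep Residual Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cont, Rossier and Xu proved that the hidden states of a residual network whose weights are increments of It\^o processes converge uniformly in $L^2$, as the depth grows, to the solution of a stochastic differential equation. We give a short proof of this theorem, under weaker assumptions. Running each layer in continuous time turns the network into an It\^o process whose coefficients are close to those of the limit equation, and a single estimate at a stopping time then controls the error. The same argument covers the regime with a linear ODE limit. Finally, we obtain the limit of the backpropagation dynamics by applying the forward result to a network of twice the width.
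\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A residual network, or ResNet \cite{HZRS}, computes its output by adding one correction per layer to the current hidden state. For depth $L$ and input $h_0=x\in\R^d$, the model studied here is
\begin{equation}\label{eq:resnet}
h_{k+1}=h_k+L^{-\alpha}\,\sigma_d(A_kh_k+b_k),\qquad k=0,\dots,L-1,
\end{equation}
where the weights $A_k\in\R^{d\times d}$ and $b_k\in\R^d$ depend on $L$, and $\sigma_d$ applies an activation $\sigma\colon\R\to\R$ to each coordinate.

If $\alpha=1$ and the weights are samples of a smooth function of $k/L$, then \eqref{eq:resnet} is the Euler scheme of a neural ODE \cite{CRBD,TvG}. The experiments in \cite{CCRX,CRX} show that trained weights can look instead like the increments of irregular paths $W^A,W^b$, added to a trend $L^{-\beta}(\Abar,\bbar)$. The main theorem of Cont, Rossier and Xu \cite[Theorem 3]{CRX} identifies the limit when these paths are It\^o processes, $\alpha=0$ and $\beta\ge1$. The hidden states then converge uniformly in $L^2$ to the solution of the stochastic differential equation (SDE)
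\begin{equation}\label{eq:sde}
\dd H_t=\dd W^A_t\,H_t+\dd W^b_t+\tfrac12\sigma''(0)\,Q(t,H_t)\,\dd t+\one_{\beta=1}\big(\Abar_tH_t+\bbar_t\big)\,\dd t,\qquad H_0=x,
\end{equation}
in which $Q(t,h)$ is quadratic in $h$; see \eqref{eq:Q}.

The difficulty is that the noise sits inside $\sigma$, so that \eqref{eq:resnet} is not the Euler scheme of \eqref{eq:sde}. It does not arise in architectures where the noise multiplies the activation from outside, such as those of \cite{MFBV,BNP}. The existing proof \cite{CCRX,CRX} expands $\sigma$ to third order and writes each layer as an Euler step plus a residual. It splits the accumulated residual into four sums, bounds each of them, and then adapts the analysis of Higham, Mao and Stuart \cite{HMS}. We know of no other proof of the theorem in this generality. Armstrong and Brigo \cite{AB} also use a Taylor expansion and a comparison with the Euler scheme, for nonlinear schemes with deterministic, globally Lipschitz coefficients. Peluchetti and Favaro \cite{PF20,PF21} obtained forward and backward limits in law, for Brownian weights with constant coefficients, from a general diffusion approximation theorem.

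\medskip
\noindent{\bf Contributions.}
We prove the theorem without expanding $\sigma$. We feed each layer its weight increments in continuous time. By It\^o's formula, the resulting interpolation of the network is exactly an It\^o process, and the term in $\sigma''$ is already part of its drift. There is therefore no residual to sum. A second use of It\^o's formula, for the squared error, finishes the proof. We need no Euler scheme, discrete martingale, maximal inequality or moment bound for an auxiliary process, and we invoke no stability theorem for SDEs such as that of \cite{KP}.

The argument uses only two derivatives of the activation and no time regularity of the coefficients of $W^A,W^b$. It gives the ODE limit \cite[Theorem 2]{CRX} at the same time. It also allows activations that mix coordinates, and this reduces the backpropagation limit \cite[Theorem 5]{CRX}, which has a separate eleven-step proof there, to the forward one.

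Both ingredients have earlier sources. Hutzenthaler and Jentzen \cite[Section 3.1]{HJ} use the same interpolation to write increment-tamed Euler schemes as It\^o processes; see also \cite[Lemma 2.1]{HK}. It also appears in \cite[Section 4.2]{CRX} as a heuristic for guessing the limit, although the proof there goes another way. Deriving convergence in probability from a stopped, exponentially weighted squared error is the method of Krylov \cite{Kry}. Our contribution is to show that these two devices are all that the results of \cite{CRX} named above require.

\medskip
\noindent{\bf Outline.}
Section~\ref{sec:regime} sets up the model. Section~\ref{sec:limit} states and proves the limit theorem for the hidden states. Section~\ref{sec:backward} deduces the limit of the Jacobians, with the help of a classical fact on linear equations recalled in Appendix~\ref{sec:aux}.

\medskip
\noindent{\bf Notations.}
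We write $\norm{\cdot}$ for the Euclidean norm of a vector, matrix or tensor, $I_d$ for the identity matrix, and $\diag(z)$ for the diagonal matrix with diagonal $z$. The Jacobian matrix of a map $\phi$ is $\nabla\phi$, and the Hessian of its $i$-th component is $\nabla^2\phi_i$. We set $t_k=k/L$. Suprema in $t$ are taken over $[0,1]$.

\section{Scaling regime}\label{sec:regime}

Let $B$ be an $\R^m$-valued Brownian motion with respect to a complete filtration $(\FF_t)$. We may take the filtration right-continuous, since $B$ remains a Brownian motion for $(\FF_{t+})$. The weights are those of Scaling regime 2 in \cite[Section 4.2]{CRX}:
\begin{equation}\label{eq:weights}
A_k=L^{-\beta}\Abar_{t_k}+W^A_{t_{k+1}}-W^A_{t_k},\qquad
b_k=L^{-\beta}\,\bbar_{t_k}+W^b_{t_{k+1}}-W^b_{t_k}.
\end{equation}

\begin{ass}[Weights]\label{ass:weights}
The functions $\Abar\colon[0,1]\to\R^{d\times d}$ and $\bbar\colon[0,1]\to\R^d$ are continuous. Each entry of $W^A$ and of $W^b$ is an It\^o process driven by $B$ and started at $0$, whose drift and diffusion coefficients are progressively measurable and bounded by a deterministic constant.
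\end{ass}

For $h\in\R^d$, define $v_t(h),u_t(h)\in\R^d$ and $q_t(h)\in\R^{d\times m}$ by
\[
v_t(h)=\Abar_th+\bbar_t,\qquad \dd W^A_t\,h+\dd W^b_t=u_t(h)\,\dd t+q_t(h)\,\dd B_t .
\]
All three are affine in $h$, with coefficients bounded uniformly in $(t,\omega)$. The function $Q$ in \eqref{eq:sde} is
\begin{equation}\label{eq:Q}
Q_i(t,h)=\sum_{l=1}^m q_t(h)_{il}^2,\qquad i=1,\dots,d.
\end{equation}

\begin{rmk}\label{rmk:setting}
In \cite{CRX}, $W^A$ and $W^b$ are driven by uncorrelated Brownian motions $B^A$ and $B^b$, and their drifts and quadratic variation densities $\Sigma^A,\Sigma^b$ are bounded. Take $B=(B^A,B^b)$. The squared norms of the diffusion coefficients are $\sum_{i,j}\Sigma^A_{ijij}$ and $\tr\,\Sigma^b$, so Assumption~\ref{ass:weights} holds. Moreover, \eqref{eq:Q} becomes $Q_i(t,h)=\sum_{j,l}h_jh_l(\Sigma^A_t)_{ijil}+(\Sigma^b_t)_{ii}$, which is the definition used there.
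\end{rmk}

Throughout the paper the exponents satisfy $\alpha\ge0$, $\beta>0$ and $\alpha+\beta\ge1$. Thus, as $L\to\infty$,
\[
\delta_L:=L^{-\alpha}\longrightarrow\delta:=\one_{\alpha=0},\qquad
\gamma_L:=L^{1-\alpha-\beta}\longrightarrow\gamma:=\one_{\alpha+\beta=1}.
\]

\section{Deep network limit}\label{sec:limit}

\subsection{SDE and ODE limits}

With Section~\ref{sec:backward} in view, we replace $\sigma_d$ by a map $\phi$ that need not act coordinate by coordinate:
\begin{equation}\label{eq:net}
h_0=x,\qquad h_{k+1}=h_k+\delta_L\,\phi(A_kh_k+b_k),\qquad \Hbar_t:=h_{\floor{Lt}}.
\end{equation}

\begin{ass}[Activation]\label{ass:act}
$\phi\in\CC^2(\R^d,\R^d)$, $\phi(0)=0$ and $\nabla\phi(0)=I_d$.
\end{ass}

For $z\in\R^d$ and $q\in\R^{d\times m}$, let $\Gamma(z,q)\in\R^d$ be the second-order term in It\^o's formula for $\phi$:
\[
\Gamma_i(z,q)=\tfrac12\tr\big(q^\top\nabla^2\phi_i(z)\,q\big).
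\]
The limit equation is
\begin{equation}\label{eq:limit}
\dd H_t=\mu_t(H_t)\,\dd t+\delta\,q_t(H_t)\,\dd B_t,\qquad H_0=x,
\end{equation}
with
\[
\mu_t(h)=\gamma\,v_t(h)+\delta\,u_t(h)+\delta\,\Gamma\big(0,q_t(h)\big).
\]
By a solution we mean a continuous adapted process satisfying \eqref{eq:limit} on all of $[0,1]$. The drift may be quadratic in $h$, so the existence of a solution is a hypothesis, as it is in \cite[Theorem 3]{CRX}.

\begin{defn}[Uniform convergence]
Processes $Y^{(L)}$ converge to $Y$ \emph{uniformly in probability}, respectively \emph{uniformly in $L^p$}, if $\sup_t\|Y^{(L)}_t-Y_t\|\to0$ in probability, respectively in $L^p$.
\end{defn}

\begin{thm}[Limit of the hidden states]\label{thm:main}
Let Assumptions~\ref{ass:weights} and~\ref{ass:act} hold, and let $H$ be a solution of \eqref{eq:limit}.
\begin{enumerate}[label=(\roman*)]
\item $\Hbar\to H$ uniformly in probability.
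\item If $\sup_L\E\big[\sup_t\|\Hbar_t\|^{p_1}\big]<\infty$ for some $p_1>1$, then $\E\big[\sup_t\|H_t\|^{p_1}\big]<\infty$, and $\Hbar\to H$ uniformly in $L^p$ for every $p\in[1,p_1)$.
\end{enumerate}
\end{thm}

For $\phi=\sigma_d$ we have $\Gamma(0,q_t(h))=\frac12\sigma''(0)Q(t,h)$. Hence \eqref{eq:limit} is the SDE \eqref{eq:sde} when $\alpha=0$, and a linear ODE when $\alpha>0$. The choice $p=2$ gives the following.

\begin{cor}[Theorems 3 and 2 of \cite{CRX}]\label{cor:crx}
Consider the network \eqref{eq:resnet} under Assumption~\ref{ass:weights}, with $\sigma\in\CC^2$, $\sigma(0)=0$ and $\sigma'(0)=1$. Suppose that $\sup_L\E\big[\sup_t\|\Hbar_t\|^{p_1}\big]<\infty$ for some $p_1>2$.
\begin{itemize}
\item \underline{SDE limit:} If $\alpha=0$, $\beta\ge1$ and $H$ solves \eqref{eq:sde} on $[0,1]$, then $\Hbar\to H$ uniformly in $L^2$.
\item \underline{ODE limit:} If $\alpha>0$, $\beta>0$ and $\alpha+\beta=1$, then $\Hbar$ converges uniformly in $L^2$ to the solution of $\dd H_t/\dd t=\Abar_tH_t+\bbar_t$, $H_0=x$.
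\end{itemize}
\end{cor}

The statements in \cite{CRX} assume in addition that $\sigma$ is $\CC^3$ with bounded third derivative, that $p_1>4$, and that $\Abar$, $\bbar$ and the drifts and quadratic variation densities of $W^A,W^b$ are H\"older continuous. For the SDE limit they also assume that $\sup_t\|H_t\|$ has a finite moment of some order above $2$.

Taking $W^A=0$ and $W^b=0$ in Theorem~\ref{thm:main}(i) recovers the linear ODE limit in \cite[Theorem 1]{CRX}. The neural ODE case $\beta=0$ is an ordinary Euler scheme, treated in \cite{TvG}, and is not considered here.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\noindent\underline{Step 1: The network is an It\^o process.}
For $t\in[t_k,t_{k+1}]$, set
\begin{equation}\label{eq:interp}
\begin{aligned}
Z_{k,t}&=L^{1-\beta}(t-t_k)\,v_{t_k}(h_k)+\big(W^A_t-W^A_{t_k}\big)h_k+W^b_t-W^b_{t_k},\\
X_t&=h_k+\delta_L\,\phi(Z_{k,t}).
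\end{aligned}
\end{equation}
Since $Z_{k,t_k}=0$ and $Z_{k,t_{k+1}}=A_kh_k+b_k$, these pieces join into a continuous adapted process $X$ with $X_{t_k}=h_k$ for $k=0,\dots,L$. As $h_k$ is $\FF_{t_k}$-measurable,
\[
\dd Z_{k,t}=\big(L^{1-\beta}v_{t_k}(h_k)+u_t(h_k)\big)\,\dd t+q_t(h_k)\,\dd B_t .
\]
From now on $k=\floor{Lt}$. It\^o's formula on each layer gives $\dd X_t=a_t\,\dd t+c_t\,\dd B_t$, where
\begin{equation}\label{eq:coef}
\begin{aligned}
a_t&=\nabla\phi(Z_{k,t})\big(\gamma_L\,v_{t_k}(h_k)+\delta_L\,u_t(h_k)\big)+\delta_L\,\Gamma\big(Z_{k,t},q_t(h_k)\big),\\
c_t&=\delta_L\,\nabla\phi(Z_{k,t})\,q_t(h_k).
\end{aligned}
\end{equation}

\medskip
\noindent\underline{Step 2: Its coefficients are nearly those of the limit equation.}
The running modulus of continuity
\[
w_L(t)=\sup\Big\{\norm{W^A_s-W^A_r}+\norm{W^b_s-W^b_r}\;:\;0\le r\le s\le t,\ s-r\le 1/L\Big\}
\]
is continuous and adapted. By continuity of the paths, $w_L(1)\to0$ almost surely, so there are deterministic $\eta_L>0$ with $\eta_L\to0$ and $\Prob(w_L(1)\ge\eta_L)\to0$. Put $D=X-H$, fix $\eps\in(0,1)$ and $R>\norm{x}$, and define the stopping time
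\[
\tau=1\wedge\inf\big\{t\in[0,1]:\ \norm{D_t}\ge\eps\ \text{ or }\ \norm{H_t}\ge R\ \text{ or }\ w_L(t)\ge\eta_L\big\}.
\]
We write $o(1)$ for any quantity whose norm is bounded, for all $t<\tau$, by a \emph{deterministic} sequence that tends to $0$ as $L\to\infty$.

For $t<\tau$, the points $H_t$, $X_t$ and $h_k=X_{t_k}$ lie in the ball of radius $R+1$. On this ball the maps $u_t,v_t,q_t,\mu_t$ are bounded and Lipschitz, with a constant $C$ that depends on $R$ but not on $(t,\omega,L)$. By \eqref{eq:interp},
\[
\norm{Z_{k,t}}\le CL^{-\beta}+(R+1)\eta_L=o(1).
\]
Continuity of $\phi$, $\nabla\phi$ and $\nabla^2\phi$ at $0$ now gives
\[
h_k=X_t+o(1),\qquad \nabla\phi(Z_{k,t})=I_d+o(1),\qquad \nabla^2\phi_i(Z_{k,t})=\nabla^2\phi_i(0)+o(1).
\]
Also $v_{t_k}(h_k)=v_t(h_k)+o(1)$ by uniform continuity of $\Abar$ and $\bbar$, while $\gamma_L\to\gamma$ and $\delta_L\to\delta$. Substituting in \eqref{eq:coef}, we find
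\begin{equation}\label{eq:consistent}
a_t=\mu_t(X_t)+o(1),\qquad c_t=\delta\,q_t(X_t)+o(1).
\end{equation}

\medskip
\noindent\underline{Step 3: The error is small in probability.}
Let $\lambda=2C+C^2$. For $t<\tau$ we have $\norm{D_t}\le1$, so \eqref{eq:consistent} and the Lipschitz bounds show that the drift of $\norm{D_t}^2$ satisfies
\[
2\big\langle D_t,\,a_t-\mu_t(H_t)\big\rangle+\norm{c_t-\delta\,q_t(H_t)}^2\le\lambda\norm{D_t}^2+r_L,
\]
where $r_L\ge0$ is deterministic and tends to $0$. Apply It\^o's formula to $e^{-\lambda t}\norm{D_t}^2$ on $[0,\tau]$. We have $D_0=0$, and the stochastic integral has a bounded integrand and hence mean zero. Therefore $\E\big[e^{-\lambda\tau}\norm{D_\tau}^2\big]\le r_L$, and
\begin{equation}\label{eq:key}
\Prob\big(\norm{D_\tau}\ge\eps\big)\le e^{\lambda}\eps^{-2}\,r_L\longrightarrow0 .
\end{equation}
If $\tau<1$, then by continuity one of the three conditions defining $\tau$ holds at time $\tau$. So on the event
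\[
\big\{\norm{D_\tau}<\eps\big\}\cap\big\{\textstyle\sup_t\norm{H_t}<R\big\}\cap\big\{w_L(1)<\eta_L\big\}
\]
we have $\tau=1$ and $\sup_t\norm{D_t}\le\eps$. On the same event $\Hbar_t-X_t=o(1)$ for $t<1$ by Step 2, and $\Hbar_1=X_1$. With \eqref{eq:key} and the choice of $\eta_L$, this yields
\[
\limsup_{L\to\infty}\ \Prob\Big(\sup_t\big\|\Hbar_t-H_t\big\|>2\eps\Big)\le\Prob\Big(\sup_t\norm{H_t}\ge R\Big).
\]
Letting $R\to\infty$ proves (i).

\medskip
\noindent\underline{Step 4: Moments.}
Let $S_L=\sup_t\|\Hbar_t-H_t\|$. By (i), $S_L\to0$ almost surely along a subsequence, so Fatou's lemma gives $\E[\sup_t\norm{H_t}^{p_1}]<\infty$. Hence $(S_L)$ is bounded in $L^{p_1}$. For $p<p_1$, the variables $S_L^p$ are thus uniformly integrable and tend to $0$ in probability, so $\E[S_L^p]\to0$. This proves (ii).\qed

\section{Backpropagation dynamics}\label{sec:backward}

\subsection{Limit of the Jacobians}

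We return to the network \eqref{eq:resnet}. Backpropagation computes the Jacobians $g_k=\partial h_L/\partial h_k$ by the recursion
\[
g_L=I_d,\qquad g_k=g_{k+1}M_k,\qquad M_k:=I_d+\delta_L\,\diag\big(\sigma'_d(A_kh_k+b_k)\big)A_k,
\]
where $\sigma'_d$ applies $\sigma'$ to each coordinate. Put $\Gbar_t=g_{\floor{Lt}}$. Given a solution $H$ of \eqref{eq:limit} with $\phi=\sigma_d$, consider the linear matrix equation
\begin{equation}\label{eq:J}
\dd J_t=\Big(\big(\gamma\,\Abar_t+\tfrac{\delta}{2}\,\sigma''(0)\,\nabla_hQ(t,H_t)\big)\,\dd t+\delta\,\dd W^A_t\Big)J_t,\qquad J_0=I_d .
\end{equation}
By Lemma~\ref{lem:linear} it has a unique solution, and almost surely $J_t$ is invertible for all $t\in[0,1]$.

\begin{thm}[Limit of the Jacobians]\label{thm:back}
Let Assumption~\ref{ass:weights} hold, let $\sigma\in\CC^3$ with $\sigma(0)=0$ and $\sigma'(0)=1$, and let $H$ and $J$ be as above. Then $\Gbar$ converges to $G_t:=J_1J_t^{-1}$ uniformly in probability. If moreover $\sup_L\E\big[\sup_t\|\Gbar_t\|^{p_1}\big]<\infty$ for some $p_1>1$, then the convergence is uniform in $L^p$ for every $p\in[1,p_1)$.
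\end{thm}

The case $\alpha=0$, $\beta=1$, $p_1=4$, $p=1$ is \cite[Theorem 5]{CRX}. We do not need the moment bound on the hidden states or the exponential moment condition assumed there.

\subsection{Proof of Theorem~\ref{thm:back}}

As in \cite{CRX}, we pass to the forward Jacobians $J^{(L)}_0=I_d$, $J^{(L)}_{k+1}=M_kJ^{(L)}_k$. They are adapted and satisfy
\begin{equation}\label{eq:factor}
g_k\,J^{(L)}_k=J^{(L)}_L .
\end{equation}

\noindent\underline{Step 1: The forward Jacobian is the hidden state of a wider network.}
Fix $\xi\in\R^d$. The pair $(h_k,J^{(L)}_k\xi)$ follows the recursion \eqref{eq:net} in dimension $2d$, with input $(x,\xi)$ and with weights and activation
\[
\begin{pmatrix}A_k&0\\0&A_k\end{pmatrix},\qquad
\begin{pmatrix}b_k\\0\end{pmatrix},\qquad
\phi(z,\zeta)=\begin{pmatrix}\sigma_d(z)\\ \diag\big(\sigma'_d(z)\big)\zeta\end{pmatrix}.
\]
Assumptions~\ref{ass:weights} and~\ref{ass:act} hold for this network. Its diffusion matrix at a point $(h,y)$ consists of $q_t(h)$ stacked above $q_t(y)-q_t(0)$. The only second derivative of $\sigma'(z_i)\zeta_i$ that can be nonzero at the origin is the mixed one in $(z_i,\zeta_i)$, which equals $\sigma''(0)$. So component $d+i$ of the term $\Gamma$ in its limit equation is
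\[
\sigma''(0)\sum_{l=1}^m q_t(h)_{il}\,\big(q_t(y)-q_t(0)\big)_{il}=\tfrac12\,\sigma''(0)\,\big(\nabla_hQ(t,h)\,y\big)_i ,
\]
by \eqref{eq:Q} and because $q_t$ is affine. The limit equation of the wider network therefore consists of the equation for $H$ together with \eqref{eq:J} applied to $\xi$, and $(H_t,J_t\xi)$ is a solution. Applying Theorem~\ref{thm:main}(i) for each vector $\xi$ of a basis, we obtain
\begin{equation}\label{eq:Jconv}
\sup_t\big\|J^{(L)}_{\floor{Lt}}-J_t\big\|\longrightarrow0\quad\text{in probability}.
\end{equation}

\noindent\underline{Step 2: Inversion.}
Every subsequence has a further subsequence along which \eqref{eq:Jconv} holds almost surely. For almost every $\omega$, the set $\{J_t:t\in[0,1]\}$ is a compact set of invertible matrices, so inversion is defined and uniformly continuous on a neighbourhood of it. Along the further subsequence, all the $J^{(L)}_k$ are thus eventually invertible, and \eqref{eq:factor} gives
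\[
\Gbar_t=J^{(L)}_L\big(J^{(L)}_{\floor{Lt}}\big)^{-1}\longrightarrow J_1J_t^{-1}\quad\text{uniformly in }t.
\]
Hence $\Gbar\to G$ uniformly in probability. The $L^p$ statement follows by the argument of Step~4 in Section~\ref{sec:proof}, with $(\Gbar,G)$ in place of $(\Hbar,H)$.\qed

\appendix

\section{Auxiliary lemma}\label{sec:aux}

The following classical fact is used only for Theorem~\ref{thm:back}.

\begin{lem}\label{lem:linear}
Let $N$ be a continuous $\R^{d\times d}$-valued semimartingale on $[0,1]$. The equation $\dd J_t=\dd N_t\,J_t$, $J_0=I_d$, has a unique continuous adapted solution, and almost surely $J_t$ is invertible for every $t\in[0,1]$.
\end{lem}

\begin{proof}
An SDE with globally Lipschitz coefficients, driven by a continuous semimartingale, has a unique continuous adapted solution \cite[Chapter V, Theorem 7]{Pro}. This provides $J$. It also provides a solution $K$ of
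\[
\dd K_t=K_t\,(-\dd N_t+\dd V_t),\qquad K_0=I_d,\qquad\text{where } V_{ij}=\sum_{l=1}^d[N_{il},N_{lj}].
\]
By the product rule,
\[
\dd(K_tJ_t)=K_t(-\dd N_t+\dd V_t)J_t+K_t\,\dd N_t\,J_t-K_t\,\dd V_t\,J_t=0 .
\]
Hence, almost surely, $K_tJ_t=I_d$ for all $t$.
\end{proof}

\end{document}
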